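# Frequency Regulation with Thermostatically Controlled Loads: Convergence and Sharp Finite-Population Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermostatically controlled loads (TCLs) that switch at frequency thresholds react to a disturbance without delay, but may synchronize as a result. For a single bus and a number of loads $N\to\infty$, Kasis and Lestas state that a small gain condition on the thresholds yields arbitrarily long intervals of small frequency deviation. We obtain stronger conclusions under a weaker small gain condition. Our setting is a stable linear multi-bus network with secondary control and constant uncontrollable demand. The loads have a fixed total magnitude, and their periods and duty cycles lie in fixed compact ranges.

Suppose that the load magnitudes are $O(1/N)$ and that the cycling rates are independent with bounded densities. Then, with high probability and after an initial transient, every solution exceeds a given frequency tolerance for only a bounded time in each window of length $e^{cN}$. Its long-run mean square deviation is of order $1/N$, and equals that of uncontrolled loads up to an exponentially small error. We also give a deterministic bound for arbitrary rates.

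In the limit of infinitely many small loads, all frequency trajectories converge to the nominal value if and only if the Fourier transform of the rate distribution vanishes at infinity. The exponential time scale and the constant in the gain condition are optimal. Finally, we show that irrational period ratios, the hypothesis used previously, do not by themselves prevent synchronization when the periods may depend on $N$.

## I. Introduction

**Motivation and literature review:** Refrigerators and air conditioners store thermal energy, so their demand can be shifted for short periods to support the grid frequency. A common frequency signal may, however, align their cycles and cause sustained power oscillations. Frequency dependent thermostats were proposed in [2]. The risk of synchronization was demonstrated in [3] and led to randomized switching policies [3], [4].

Differences between appliances offer another route to desynchronization. This was studied computationally, with frequency feedback, in [5]. Without such feedback, [6] relates the decay of aggregate oscillations to the Fourier transform of the period distribution. A related mechanism gives stability under small regular perturbations in the Kuramoto model [7]. A global result must also allow for echoes, in which a population that appears desynchronized realigns later [8].

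The closest work is that of Kasis and Lestas [1], who introduced the threshold scheme studied here. To our knowledge, their Theorem 2 is the strongest closed-loop statement available for it. They assume a single bus, equal load magnitudes, irrational period ratios and a small gain condition. The theorem states that, as $N\to\infty$, for all $\varepsilon,\hat\tau>0$ there is a $\tau$ such that $|\omega|\le\varepsilon$ on $[\tau,\tau+\hat\tau]$. It bounds neither $\tau$ nor the required $N$, and it does not describe the frequency outside that interval. Networks, unequal magnitudes and desynchronization rates are listed in [1] as directions for further work.

**Contribution:** We study the same scheme on a stable linear network with secondary control. The loads may have unequal magnitudes, and their periods and duty cycles lie in compact ranges. Under a weaker gain condition we prove the following.

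1. The mean square frequency deviation obeys a deterministic bound for every finite population. For evenly spread rates and equal magnitudes, $N\ge C\hat\tau/\varepsilon^2$ loads suffice, and the required interval begins within time $C\hat\tau/\varepsilon^2$ of the initial transient (Theorem 1, Corollary 1).
2. For independent rates with bounded densities and magnitudes $O(1/N)$, with high probability the deviation is small for all but a bounded time in every window of length $e^{cN}$ after the transient. We also obtain its long-run mean square and a matching exponential upper bound on the length of quiet intervals (Theorem 2).
3. For infinitely many small loads, we characterize the rate distributions for which all trajectories converge, and those for which the conclusion of [1] holds (Theorem 3).

The constant in our gain condition cannot be reduced (Proposition 1). Our hypotheses on the spread of the rates replace the irrationality assumption of [1] and are not implied by it. Some replacement is necessary: under the hypotheses of [1], with periods depending on $N$, its conclusion can fail for arbitrarily large $N$ (Proposition 2).

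The idea of descending through the threshold levels comes from [1]. We combine it with a count of the excursions above each level, uniform over all load phases. The count uses classical methods for exponential sums due to Gallagher [9] and to Halász and Montgomery [10].

**Paper structure:** Sections II–IV give the notation and the network and load models. Section V describes the control scheme and states the main results. Section VI presents two examples and Section VII concludes. Proofs are collected in the appendix.

## II. Notation

We write $\|\cdot\|$ for the maximum norm, $e_b$ for a coordinate vector, $\mathrm i=\sqrt{-1}$ and $u_+=\max(u,0)$. Expectation is denoted by $\mathbb E$. The Fourier transform of a finite measure $\rho$ is $\hat\rho(t)=\int e^{\mathrm i\nu t}d\rho(\nu)$.

A *cell* is a closed unit interval with integer endpoints. A *window* $W$ is a union of $|W|$ consecutive cells. For a continuous signal $f$, let $\mathcal N_\varepsilon(f,W)$ be the number of cells $I\subseteq W$ with $\max_I\|f\|>\varepsilon$, and let
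$$\mathcal E(f,W)=\sum_{\text{cells }I\subseteq W}\max_I\|f\|^2 .$$
Both $\int_W\|f\|^2dt$ and $\varepsilon^2\mathcal N_\varepsilon(f,W)$ are at most $\mathcal E(f,W)$.

## III. Power system model

Consider $n$ buses with frequency deviations $\omega\in\mathbb R^n$. Load $j\in\{1,\dots,N\}$ is connected to bus $b_j$ and has magnitude $\bar d_j>0$ and state $\sigma_j\in\{0,1\}$. The swing equations are
$$M\dot\omega=-p^L+p^M-p^E-D\omega-d,\qquad d=\sum_j\bar d_j\sigma_je_{b_j}.\tag{1}$$
Here $M$ and $D$ are positive diagonal matrices, and $p^L$ is the constant uncontrollable demand. The generation $p^M$ and the linearized line exports $p^E$ obey
$$p^M-p^E=\hat C\hat x+\hat D\omega,\qquad \dot{\hat x}=\hat A\hat x+\hat B\omega,\tag{2}$$
where $\hat x$ contains the controller states and relative phase angles. The model of [1] is the case $n=1$, $p^E=0$.

With $x=(\omega,\hat x)$, we write (1), (2) as
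$$\dot x=Ax+B(p^L+d),\qquad \omega=C_\omega x.\tag{3}$$
Let $g(t)=C_\omega e^{At}B$, and let $G$ be its Laplace transform. By (1), $sG(s)\to-M^{-1}$ as $|s|\to\infty$.

**Assumption 1.** $A$ is Hurwitz and $G(0)=0$.

As in [1], this expresses stability and the presence of secondary control. We define the gains $L_{ab}=\int_0^\infty|g_{ab}(t)|\,dt$.

## IV. Thermostatically controlled loads

The temperature of load $j$ satisfies
$$\dot T_j=-k_j(T_j-\hat T_j+\lambda_j\bar d_j\sigma_j),\tag{4}$$
with $k_j>0$ and $\hat T_j-\lambda_j\bar d_j<\underline T_j<\overline T_j<\hat T_j$. A conventional thermostat switches ON at $\overline T_j$ and OFF at $\underline T_j$. We call a load *free* while it moves in this way.

### A. Periods and duty cycles

A free load is periodic. Its *rate* $\nu_j$ is $2\pi$ divided by its period, and its *duty cycle* $\alpha_j$ is the fraction of time it spends ON. By (4), $\nu_j$ is proportional to $k_j$, while $\alpha_j$ does not depend on $k_j$.

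Let $S_\alpha$ be the $2\pi$-periodic indicator function of $[-\pi\alpha,\pi\alpha]$. Away from its switching instants, a free load satisfies $\sigma_j(t)=S_{\alpha_j}(\nu_jt+\phi_j)$ for some phase $\phi_j$. We put $\Gamma=\sum_j\bar d_j$ and $\mu_j=\bar d_j/\Gamma$.

**Assumption 2.** For fixed positive constants $\nu_-,\nu_+,\alpha_0$, all loads satisfy $\nu_j\in[\nu_-,\nu_+]$ and $\alpha_j\in[\alpha_0,1-\alpha_0]$.

### B. Aggregate response

The steady-state effect of a free load on $\omega$ is $y_j(\nu_jt+\phi_j)$, where
$$y_j(\theta)=\bar d_j\int_0^\infty g(s)e_{b_j}\big(S_{\alpha_j}(\theta-\nu_js)-\tfrac12\big)\,ds.$$
Its Fourier coefficients are $\hat y_j(0)=0$ and
$$\hat y_j(r)=\bar d_j\,\frac{\sin(\pi r\alpha_j)}{\pi r}\,G(\mathrm ir\nu_j)e_{b_j},\qquad r\neq0.\tag{5}$$
A *free response* is a signal $y(t)=\sum_{j\in\mathcal S}y_j(\nu_jt+\phi_j)$, for any set of loads $\mathcal S$ and any phases. This class of signals is invariant under time shifts.

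Let
$$V_a=\sum_j\sum_{r\ne0}|\hat y_{j,a}(r)|^2.$$
When the period ratios are irrational, all the frequencies $r\nu_j$ are distinct. Then $V_a$ is the long-run mean square deviation at bus $a$ with conventional thermostats.

We measure the concentration of the rates at time scale $H$ by
$$\kappa_H=H\sum_{(j,j'):\,|\nu_j-\nu_{j'}|\le1/H}\mu_j\mu_{j'}.$$
For example, if the magnitudes are equal and the rates are at least $\Delta/N$ apart, then $\kappa_N\le1+2/\Delta$.

## V. Frequency control of thermostatic loads

### A. Frequency control scheme

We use the scheme of [1], with each load measuring its own bus frequency. Given a threshold $\omega_j^1>0$ and a margin $0<\xi_j<(\overline T_j-\underline T_j)/2$, load $j$ switches
$$\begin{aligned}
&\text{ON if } T_j\ge\overline T_j,\ \text{ or if }\ \omega_{b_j}\ge\omega^1_j\text{ and }T_j\ge\underline T_j+\xi_j,\\
&\text{OFF if } T_j\le\underline T_j,\ \text{ or if }\ \omega_{b_j}\le-\omega^1_j\text{ and }T_j\le\overline T_j-\xi_j.
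\end{aligned}\tag{6}$$
Otherwise it keeps its state.

**Design condition 1.** There is a $\delta>0$ such that, for all buses $a$ and all $w\ge0$,
$$\frac12\sum_{j:\,\omega^1_j\le w}L_{ab_j}\bar d_j\le(w-\delta)_+.\tag{7}$$

The condition in [1] is (7) for $n=1$, with the weight $1/2$ of load $j$ replaced by $\max(\alpha_j,1-\alpha_j)$. Thus (7) is weaker, by a factor approaching two for extreme duty cycles. Since $L_{bb}>0$, it implies $\omega^1_j>\delta$ for every load.

### B. Analysis of solutions

**Definition 1.** A *solution* consists of continuous $x,T$ and piecewise constant $\sigma$ on $[0,\infty)$ that satisfy (3), (4) between switches. A load may switch only when the corresponding condition in (6) holds. Between switches, it must be in the corresponding state whenever that condition holds with strict inequalities.

This definition includes the hybrid solutions of [1] and does not require uniqueness. The ON and OFF regions in (6) are a positive distance apart, and $x,T$ have bounded velocities. Switching as soon as permitted therefore gives a solution from every initial state.

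By (4) and (6), each temperature enters $[\underline T_j,\overline T_j]$ in finite time and remains there. Let $x^\circ$ be the equilibrium of (3) with every $\sigma_j$ replaced by $1/2$. The *entry time* $t_0$ is the first nonnegative integer at which all temperatures are in their bands and $\|e^{At_0}(x(0)-x^\circ)\|\le1$. It is determined by the initial state. If the temperatures start in their bands, then $t_0=O(\log(2+\|x(0)-x^\circ\|))$.

### C. Performance analysis

Below, $C$ and $c$ denote positive constants whose values may change between occurrences. They depend only on the network, on $\Gamma,\delta,\nu_\pm,\alpha_0$, and on $K$ where it appears. A subscript $\varepsilon$ indicates additional dependence on $\varepsilon$. They never depend on $N$ or on the solution.

The first result requires no arithmetic or probabilistic hypothesis on the rates.

**Theorem 1.** *Let Assumptions 1–2 and Design condition 1 hold. There is an integer $m$, depending only on the network, $\Gamma$ and $\delta$, such that*
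$$\mathcal E(\omega,W)\le C(1+\kappa_H)^{m+1}\Big(1+\frac{|W|}{H}\Big)$$
*for every solution, every integer $H\ge1$ and every window $W\subset[t_0,\infty)$.*

**Corollary 1.** *Suppose in addition that $\kappa_N\le K$. Then*
$$\frac1{|W|}\int_W\|\omega\|^2dt\le C\Big(\frac1{|W|}+\frac1N\Big).$$
*Moreover, let $\varepsilon\in(0,1]$, let $\hat\tau$ be a positive integer, and let $N\ge C\hat\tau/\varepsilon^2$. Then every solution satisfies $\|\omega\|\le\varepsilon$ on $[\tau,\tau+\hat\tau]$ for some $\tau\le t_0+C\hat\tau/\varepsilon^2$.*

Much longer quiet intervals occur for typical populations. In the next theorem the randomness concerns only the load parameters, and the control remains deterministic. The initial state may be chosen adversarially after the rates are known.

**Theorem 2.** *Let the weights $\mu_j\le K/N$ be deterministic, and let the rates be independent with densities bounded by $K$. The other load parameters may depend on the rates, provided Assumptions 1–2 and Design condition 1 hold with fixed constants.*

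*(i) For each $\varepsilon>0$, with probability at least $1-C_\varepsilon e^{-c_\varepsilon N}$, every solution satisfies*
$$\mathcal N_\varepsilon(\omega,W)\le C_\varepsilon$$
*for all windows $W\subset[t_0,\infty)$ with $|W|\le e^{c_\varepsilon N}$.*

*(ii) We have $c/N\le\max_aV_a\le C/N$. With probability at least $1-Ce^{-cN}$, every solution satisfies, at every bus $a$,*
$$\limsup_{t\to\infty}\Big|\frac1t\int_0^t\omega_a^2\,ds-V_a\Big|\le Ce^{-cN}.$$

*(iii) There is an $\varepsilon_0>0$, independent of $N$, such that with probability at least $1-Ce^{-N}$ no solution satisfies $\|\omega\|\le\varepsilon_0$ throughout a window $W\subset[t_0,\infty)$ with $|W|\ge e^{CN}$.*

Taking $C_\varepsilon$ to be an integer, (i) gives an interval $[\tau,\tau+\hat\tau]$ on which $\|\omega\|\le\varepsilon$, with $\tau\le t_0+C_\varepsilon\hat\tau$, for every integer $\hat\tau\le e^{c_\varepsilon N}/(C_\varepsilon+1)$. Part (iii) shows that this exponential order is optimal. Part (ii) shows that the term $1/N$ in Corollary 1 is optimal, since $\mathbb E\kappa_N\le3K$ here. The hypotheses on magnitudes and rates hold for the randomly drawn populations simulated in [1].

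We now let $N\to\infty$. Consider a sequence of populations connected to the same system (3), with common constants $\Gamma,\delta,\nu_\pm,\alpha_0$. Choose solutions whose $x(0)$ and $t_0$ are bounded. A *limit trajectory* is a locally uniform limit of their frequency deviations along a subsequence. Such limits exist by the Arzelà–Ascoli theorem.

**Theorem 3.** *Let Assumptions 1–2 and Design condition 1 hold along the sequence. Suppose that $\max_j\mu_j\to0$, and that the distribution giving mass $\mu_j$ to $\nu_j$ converges weakly to $\rho$.*

*(i) Every limit trajectory satisfies $\omega(t)\to0$ as $t\to\infty$ if and only if $\hat\rho(t)\to0$. In particular, this holds whenever $\rho$ has a density.*

*(ii) Every limit trajectory is arbitrarily small on arbitrarily long intervals if and only if $\rho$ has no atoms. In that case, for every $\varepsilon>0$, each limit trajectory satisfies $\mathcal N_\varepsilon(\omega,W)/|W|\to0$ as $|W|\to\infty$, uniformly in the position of $W$.*

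**Remark 1.** The proofs give $m=O(1/\delta)$ and constants that grow exponentially in $m$. The results identify orders in $N$ and in time, but the constants are likely to be conservative for a particular grid.

## VI. Examples

The first example shows that Design condition 1 cannot be relaxed by any further constant factor.

**Proposition 1.** *Let $0<\zeta<1/2$. There are a single-bus system satisfying Assumption 1, a $\delta>0$ and a nondegenerate interval of rates with the following property. For any $N$, any magnitudes with sum one and any rates in that interval, there are loads of duty cycle $1/2$ that satisfy (7) with $\zeta$ in place of $1/2$ and admit a fully synchronized periodic solution. The frequency deviation of this solution is nonzero and independent of $N$.*

The second example shows that irrational period ratios do not suffice.

**Proposition 2.** *There are a single-bus system satisfying Assumption 1 and positive constants $\Gamma,\delta,\nu_\pm,\alpha_0,\varepsilon,\hat\tau$ with the following property. For infinitely many $N$, there is a population with equal magnitudes and pairwise irrational period ratios that satisfies Assumption 2 and the design condition of [1], and has a solution with*
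$$\max_{[\tau,\tau+\hat\tau]}|\omega|>\varepsilon\qquad\text{for every }\tau\ge0.$$

The periods in this example depend on $N$, which the hypotheses of [1, Theorem 2] do not exclude. The proof of that theorem waits for one group of loads to dephase during a quiet interval of another group. In the example, the second group realigns too soon and repeatedly resynchronizes the first.

## VII. Conclusion

For stable linear networks with secondary control, a small gain condition reduces the analysis of threshold-controlled TCLs to the distribution of their rates. We have obtained finite-population bounds of optimal order, and an exact criterion for convergence in the limit of many small loads. Nonlinear power flows, time-varying thermal parameters and better constants remain to be studied.

## Appendix

In Lemmas 1–5, Assumptions 1–2 and Design condition 1 hold. Fix $\gamma>0$ with $\|e^{At}\|\le Ce^{-\gamma t}$.

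**Lemma 1.** *We have $\|\hat y_j(r)\|\le C\mu_j/r^2$ for $r\ne0$, and free responses are uniformly bounded and uniformly Lipschitz. There is a positive integer $r_0\le C$ such that each load has an $r_j\in\{r_0,r_0+1\}$ with $|\hat y_{j,b_j}(r_j)|\ge c\mu_j$.*

*Proof of Lemma 1:* The upper bounds follow from (5), the estimate $\|G(\mathrm i\nu)\|\le C/|\nu|$, and the integrability of $g$ and $\dot g$.

Since $sG(s)\to-M^{-1}$, there is an $r_0$ such that $|G_{bb}(\mathrm ir\nu)|\ge c/r$ for all $b$, all $r\ge r_0$ and all $\nu\in[\nu_-,\nu_+]$. The lower bound follows from
$$|\sin\pi r_0\alpha_j|+|\sin\pi(r_0+1)\alpha_j|\ge\sin\pi\alpha_j\ge\sin\pi\alpha_0.\qquad\blacksquare$$

**Lemma 2.** *Every solution satisfies $\|\omega\|\le C$ on $[t_0,\infty)$, with a bound depending only on the network and $\Gamma$. If $\|\omega\|\le w$ on $[t_1,t_2]\subset[t_0,\infty)$, then some free response $y$ satisfies*
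$$\|\omega(t)-y(t)\|\le(w-\delta)_++C_0e^{-\gamma(t-t_1)},\qquad t\in[t_1,t_2],\tag{8}$$
*where $C_0\le C$. If $w\le\delta$, then $y$ includes all loads.*

*Proof of Lemma 2:* Assumption 1 gives $C_\omega x^\circ=0$, so
$$\omega(t)=C_\omega e^{At}(x(0)-x^\circ)+\sum_j\bar d_j\int_0^tg(t-s)e_{b_j}\big(\sigma_j(s)-\tfrac12\big)ds.$$
The first term has norm at most $Ce^{-\gamma(t-t_0)}$. Component $a$ of the $j$th summand has modulus at most $L_{ab_j}\bar d_j/2$. This proves the first claim. By (7), it also bounds the total contribution of the loads with $\omega_j^1\le w$ by $(w-\delta)_+$.

Every other load is free on $[t_1,t_2]$, with some phase $\phi_j$. Its summand differs from $y_j(\nu_jt+\phi_j)$ only by an integral over $s<t_1$, which has norm at most $C\mu_je^{-\gamma(t-t_1)}$. Summing gives (8). If $w\le\delta$, every threshold exceeds $w$. ∎

**Lemma 3.** *Let $w\ge\delta$, $\eta>0$ and $u,v\ge0$, and let $W\subset[t_0,\infty)$ be a window. Suppose that $\mathcal N_\eta(y,J)\le u+v|J|$ for all free responses $y$ and all windows $J\subseteq W$. Let $\ell_\eta$ be the least positive integer with $C_0e^{-\gamma\ell_\eta}\le\eta$. Then*
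$$1+\mathcal N_{w-\delta+2\eta}(\omega,W)\le(1+u+\ell_\eta)\big(1+\mathcal N_w(\omega,W)\big)+v|W|.$$

*Proof of Lemma 3:* Remove the cells counted by $\mathcal N_w(\omega,W)$. The remaining cells form at most $1+\mathcal N_w(\omega,W)$ windows $J$, and (8) holds on each with its own free response $y$.

After the first $\ell_\eta$ cells of $J$, the inequality $\|\omega\|>w-\delta+2\eta$ forces $\|y\|>\eta$. Thus $J$ contributes at most $\ell_\eta+u+v|J|$ cells. Sum over $J$ and add the removed cells. ∎

We apply this lemma along the levels
$$w_l=\delta+(m-l)\delta/2,\qquad l=0,\dots,m,$$
where $m$ is the least nonnegative integer for which $w_0$ is at least the bound in Lemma 2. Then $\mathcal N_{w_0}(\omega,W)=0$. With $\eta\le\delta/4$, Lemma 3 passes from $w_l$ to $w_{l+1}$. With $\eta\le\varepsilon/2$, it passes from $w_m=\delta$ to $\varepsilon$.

By Lemma 1, each component of a free response has the form
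$$C\sum_{r\ne0}\frac{f_r(t)}{r^2},\qquad f_r(t)=\sum_jz_{jr}e^{\mathrm ir\nu_jt},\qquad|z_{jr}|\le\mu_j,\tag{9}$$
with $f_{-r}=\overline{f_r}$. We also use Gallagher's inequality [9] on a cell $I$,
$$\max_I|f|^2\le\int_I\big(|f|^2+2|f||\dot f|\big)dt,\tag{10}$$
which follows by integrating the derivative of $|f|^2$.

**Lemma 4.** *For all free responses $y$, windows $J$ and integers $H\ge1$, we have $\mathcal E(y,J)\le C\kappa_H(1+|J|/H)$.*

*Proof of Lemma 4:* The Fejér kernel $\psi(t)=(2\sin(t/2)/t)^2$ exceeds $0.9$ on $[0,1]$ and satisfies
$$\int_{\mathbb R}\psi(t/H)e^{\mathrm iXt}dt=2\pi H(1-H|X|)_+.$$
Expanding $\int\psi(t/H)|f_r|^2dt$ and using $|r|\ge1$ gives $\int_0^H|f_r|^2dt\le7\kappa_H$. The same bound applies to $\dot f_r/(|r|\nu_+)$. By (10) and the Cauchy–Schwarz inequality,
$$\mathcal E(f_r,[0,H])\le7\kappa_H(1+2|r|\nu_+).$$
Since $\mathcal E^{1/2}$ is a norm and $\sum_{r\neq0}|r|^{-3/2}<\infty$, (9) gives $\mathcal E(y,[0,H])\le C\kappa_H$. Finally, cover $J$ by at most $1+|J|/H$ integer translates of $[0,H]$. ∎

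*Proof of Theorem 1:* By Lemma 4, Lemma 3 applies with $\eta=\delta/4$, $u=C\kappa_H$ and $v=u/H$. Put $\Lambda=1+u+\ell_\eta$ and $X_l=1+\mathcal N_{w_l}(\omega,W)$. Then $X_0=1$ and $X_{l+1}\le\Lambda X_l+u|W|/H$. As $u\le\Lambda-1$, it follows that
$$X_m\le\Lambda^m(1+|W|/H).$$

The cells where $\|\omega\|$ exceeds $\delta$ contribute at most $w_0^2X_m$ to $\mathcal E(\omega,W)$. The other cells form at most $X_m$ windows $J$. On each of these, Lemmas 2 and 4 give $\mathcal E(\omega,J)\le C+C\kappa_H(1+|J|/H)$. Hence
$$\mathcal E(\omega,W)\le C(1+\kappa_H)X_m+C\kappa_H|W|/H,$$
and $\Lambda\le C(1+\kappa_H)$ completes the proof. ∎

*Proof of Corollary 1:* The first claim is Theorem 1 with $H=N$. The same choice gives $\mathcal E(\omega,W)\le C_1$ whenever $|W|\le N$. Let $p=\lceil C_1/\varepsilon^2\rceil$. If $p\hat\tau\le N$, one of the first $p$ consecutive windows of length $\hat\tau$ after $t_0$ has $\mathcal E\le\varepsilon^2$. ∎

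The next lemma uses the Halász–Montgomery large values argument [10]. Let $\chi(t)=\sum_j\mu_je^{\mathrm i\nu_jt}$.

**Lemma 5.** *For each $\varepsilon>0$ there are $\beta\in(0,1)$ and an integer $r_\varepsilon$, independent of the population, with the following property. Let $H$ be a positive integer, and suppose that*
$$\{t:\ |t|\le r_\varepsilon H,\ |\chi(t)|>\beta\}$$
*can be covered by $R$ unit intervals. Then every solution satisfies $\mathcal N_\varepsilon(\omega,W)\le C_\varepsilon R^{m+1}$ for all windows $W\subset[t_0,\infty)$ with $|W|\le H$.*

*Proof of Lemma 5:* Put $\eta=\min(\delta/4,\varepsilon/2)$. Since $|f_r|\le1$, we can choose $r_\varepsilon$ so that the terms with $|r|>r_\varepsilon$ in (9) contribute at most $\eta/2$. There is then an $\eta'\in(0,1)$ such that $\|y(t)\|>\eta$ implies $|f_r(t)|>\eta'$ for some component and some $1\le r\le r_\varepsilon$. Set $\beta=\eta'^2/2$.

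Fix one such $f_r$. Suppose that $t_1,\dots,t_p\in[0,H]$ satisfy $|f_r(t_l)|>\eta'$, and that $|\chi(r(t_l-t_{l'}))|\le\beta$ for $l\ne l'$. For suitable complex numbers $u_l$ of modulus one, the Cauchy–Schwarz inequality gives
$$p\eta'\le\sum_lu_lf_r(t_l)\le\Big(\sum_j\mu_j\Big|\sum_lu_le^{\mathrm ir\nu_jt_l}\Big|^2\Big)^{1/2}\le(p+p^2\beta)^{1/2}.$$
Hence $p\le2/\eta'^2$.

Take a maximal family of this kind. Every $t\in[0,H]$ with $|f_r(t)|>\eta'$ then satisfies $|\chi(r(t-t_l))|>\beta$ for some $l$. These times are therefore covered by $pR$ unit intervals, which meet at most $3pR$ cells.

Summing over components and $r$, and shifting time, we obtain $\mathcal N_\eta(y,J)\le C_\varepsilon R$ for every free response and every window with $|J|\le H$. Now apply Lemma 3 a total of $m+1$ times, with $u=C_\varepsilon R$ and $v=0$. Note that $R\ge1$, because $\chi(0)=1$. ∎

*Proof of Theorem 2:*

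*Part (i).* Take $\beta$ and $r_\varepsilon$ from Lemma 5. The function $\chi_0=\mathbb E\chi$ is the Fourier transform of a probability density bounded by $K$ and supported in $[\nu_-,\nu_+]$. Plancherel's identity gives
$$\int_{\mathbb R}|\chi_0|^2dt\le2\pi K,\qquad\int_{\mathbb R}|\dot\chi_0|^2dt\le2\pi K\nu_+^2.$$
By (10), the set where $|\chi_0|>\beta/2$ is covered by at most $C/\beta^2$ cells.

Hoeffding's inequality [11] states that independent variables $X_j\in[-\mu_j,\mu_j]$ satisfy
$$\Pr\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_j\mu_j^2}\Big).$$
Apply it to the real and imaginary parts of $\chi(t)$, using $\sum_j\mu_j^2\le K/N$. For each $t$,
$$\Pr\big(|\chi(t)-\chi_0(t)|>\beta/4\big)\le4e^{-2c_\varepsilon N},\qquad c_\varepsilon=\frac{\beta^2}{256K}.$$

Let $H=\lceil e^{c_\varepsilon N}\rceil$, and take a union bound over a grid of mesh at most $\beta/(8\nu_+)$ in $[-r_\varepsilon H,r_\varepsilon H]$. The function $\chi-\chi_0$ is $2\nu_+$-Lipschitz. Hence $|\chi-\chi_0|\le\beta/2$ on this whole interval, with probability at least $1-C_\varepsilon e^{-c_\varepsilon N}$. On this event, which depends only on the rates, Lemma 5 gives (i).

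*Part (ii).* Lemma 1 and $1/N\le\sum_j\mu_j^2\le K/N$ give the bounds on $\max_aV_a$.

Put $\Psi_H(X)=\min(1,2/(H|X|))$. The integral of $e^{\mathrm iXt}$ over an interval of length at most $H$ has modulus at most $H\Psi_H(X)$. Any nontrivial integer combination $X$ of the rates has a density bounded by $K$. Splitting at $|X|=H^{-1/2}$ therefore gives
$$\mathbb E\Psi_H(X)\le(2K+2)H^{-1/2}.\tag{11}$$

Apply (i) with $\varepsilon=\delta$, and let $H=\lfloor e^{c_\delta N}\rfloor$. Define
$$Z=\sum_{(j,r)\ne(j',r')}\frac{\mu_j\mu_{j'}}{r^2r'^2}\,\Psi_H(r\nu_j-r'\nu_{j'}),$$
where $r,r'$ range over the nonzero integers. By (11) and Markov's inequality, $Z\le H^{-1/4}$ with probability at least $1-CH^{-1/4}$. Assume this event and that of (i).

Let $W\subset[t_0,\infty)$ be a window of length $H$. Removing at most $C$ cells leaves at most $C$ windows $J$ on which $\|\omega\|\le\delta$. On each $J$, Lemma 2 supplies a free response $y$ of all the loads. Expanding $|y_a|^2$ gives
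$$\int_J\omega_a^2\,dt=\int_Jy_a^2\,dt+O(1)=|J|V_a+O(1+HZ).$$
The average of $\omega_a^2$ over $W$ is thus $V_a+O(H^{-1/4})$. Partitioning $[t_0,\infty)$ into such windows proves (ii).

*Part (iii).* We average a product of positive periodic functions, as in the classical analytic proofs of Kronecker's theorem; see [12] for quantitative forms of that theorem. Choose $a$ with $V_a\ge c/N$, and let $h_j=\exp(Ny_{j,a})$.

The functions $Ny_{j,a}$ have mean zero and are uniformly bounded. Taylor's formula and Parseval's identity give
$$\hat h_j(0)\ge\exp\Big(cN^2\sum_r|\hat y_{j,a}(r)|^2\Big).$$
Consequently $\prod_j\hat h_j(0)\ge e^{cN^2V_a}\ge e^{c_1N}$ for some $c_1>0$.

By Lemma 1, $N|\hat y_{j,a}(r)|\le q(r):=C/(1+r^2)$. Expanding the exponential gives
$$|\hat h_j(r)|\le Q(r):=\sum_{p\ge0}\frac{q^{*p}(r)}{p!},$$
where $q^{*p}$ is the $p$-fold convolution. The sequence $Q$ is deterministic, and $\sum_rQ(r)=e^{C_1}$ with $C_1=\sum_rq(r)$.

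Let $y$ be any free response of all the loads. The average of $e^{Ny_a}$ over any interval of length $\ell$ differs from $\prod_j\hat h_j(0)$ by at most
$$Z'=\sum_{\mathbf r\in\mathbb Z^N\setminus\{0\}}\Psi_\ell(\mathbf r\cdot\nu)\prod_jQ(\mathbf r_j).$$
Take $\ell=e^{2(C_1+1)N}$. By (11), $Z'\le1/2$ with probability at least $1-Ce^{-N}$. On this event, $y_a\ge c_1-(\ln2)/N$ somewhere in every interval of length $\ell$, whatever the phases.

Let $\varepsilon_0=\min(\delta,c_1/2)$, and suppose that $\|\omega\|\le\varepsilon_0$ on an interval of length $2\ell$ in $[t_0,\infty)$. By (8), some point in its second half satisfies
$$\omega_a\ge c_1-(\ln2)/N-C_0e^{-\gamma\ell}.$$
This is a contradiction for large $N$. Enlarging $C$ makes the probability bound trivial for the remaining $N$. ∎

*Proof of Theorem 3:* For a fixed window, $\mathcal N_\varepsilon$ is lower semicontinuous under uniform convergence. Bounds on it that hold for all large $N$ therefore pass to limit trajectories. Since the entry times are bounded, it suffices to consider windows beyond all of them.

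*Sufficiency in (i).* Fix $\varepsilon$, take $\beta$ from Lemma 5, and choose an integer $R$ with $|\hat\rho(t)|\le\beta/2$ for $|t|\ge R/2$. We have $\chi\to\hat\rho$ locally uniformly. For each fixed $H$, Lemma 5 therefore applies with this $R$ for all large $N$. Its bound does not depend on $H$, so a limit trajectory exceeds $\varepsilon$ in only finitely many cells. The statement about densities follows from the Riemann–Lebesgue lemma.

*Sufficiency in (ii).* Weak convergence gives
$$\limsup_{N\to\infty}\frac{\kappa_H}H\le(\rho\otimes\rho)\{|\nu-\nu'|\le1/H\}.$$
If $\rho$ has no atoms, the right side tends to zero as $H\to\infty$. By Lemma 4, for all $\eta,v>0$ there is then a $u$ for which the hypothesis of Lemma 3 holds for all large $N$.

Call a level $w$ *sparse* if, for every $v'>0$, there is a $u'$ such that $\mathcal N_w(\omega,W)\le u'+v'|W|$ for all large $N$, all solutions and all windows $W\subset[t_0,\infty)$. The level $w_0$ is sparse.

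If $w\ge\delta$ is sparse, so is $w-\delta+2\eta$. Indeed, given $v'$, choose $u$ corresponding to $v=v'/2$. Then use the sparseness of $w$ with slope $v'/(2(1+u+\ell_\eta))$, and apply Lemma 3. After $m+1$ steps, any given $\varepsilon>0$ is sparse.

This proves the claim about $\mathcal N_\varepsilon/|W|$. Arbitrarily long intervals on which $\|\omega\|\le\varepsilon$ follow by the pigeonhole principle.

*Necessity.* Partition the loads into at most $2n$ classes according to the pair $(b_j,r_j)$ of Lemma 1. Along a subsequence, the weighted rate measures of the classes converge weakly, and their limits sum to $\rho$. Fix a class $(b,r)$ with limit $\rho'$. We construct a limit trajectory with
$$\omega_b(t)=\vartheta\big(\widehat{\rho'}(rt)+\widehat{\rho'}(-rt)\big)\tag{12}$$
for some $\vartheta>0$.

Put $z_j=\vartheta\mu_j/\hat y_{j,b}(r)$ for loads in the class, and $z_j=0$ for all others. By Lemma 1, $|z_j|\le1/2$ if $\vartheta$ is small. Choose independent phases with densities
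$$\frac{1+2\operatorname{Re}(\bar z_je^{\mathrm ir\phi})}{2\pi}.$$
The free response of all the loads then satisfies
$$\mathbb Ey(t)=2\operatorname{Re}\sum_jz_j\hat y_j(r)e^{\mathrm ir\nu_jt}.$$
For a small fixed $\vartheta$ we have $\|\mathbb Ey\|\le\delta/2$, and $\mathbb Ey_b$ converges to the right side of (12).

Each component of $y(t)$ has variance at most $C\max_j\mu_j\to0$. Apply Chebyshev's inequality on a grid, together with the Lipschitz bound of Lemma 1. This gives phases for which $y-\mathbb Ey\to0$ uniformly on $[0,H_N]$, for some $H_N\to\infty$.

Start the loads at these phases. Let $x(0)$ be the state produced by their free motion over $(-\infty,0]$, which is bounded independently of $N$. For large $N$ we have $\|y\|<\delta$ on $[0,H_N]$, so free motion with $\omega=y$ is a solution there. Continue it to all times and pass to a subsequence to obtain (12).

If $\hat\rho$ does not tend to zero, choose a class for which $\widehat{\rho'}$ does not. The right side of (12) is even in $t$. Convolve it with a Schwartz function whose Fourier multiplier is one on $[r\nu_-,r\nu_+]$ and zero on the negative axis. The result is $\vartheta\widehat{\rho'}(rt)$. Such a convolution preserves decay at infinity, so $\omega_b$ does not tend to zero.

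If $\rho$ has an atom at $\nu^*$, choose a class with $\rho'(\{\nu^*\})>0$. By dominated convergence, the average of $\omega_b(t)e^{-\mathrm ir\nu^*t}$ over $[\tau,\tau+\hat\tau]$ tends to $\vartheta\rho'(\{\nu^*\})$ as $\hat\tau\to\infty$, uniformly in $\tau$. Thus $\omega_b$ is not arbitrarily small on arbitrarily long intervals. ∎

Both examples use the following observation. Let $F$ be a stable real rational function with $F(0)=0$ and $sF(s)\to1/M>0$. Choose any $D>0$, and let (2) be a minimal realization of the proper function $Ms+D-1/F(s)$. Then $G=-F$, and the eigenvalues of $A$ are the poles of $F$. Hence Assumption 1 holds. We write $L=L_{11}$.

*Proof of Proposition 1:* Choose $\varphi\in(0,\pi/2)$ with $\cos\varphi>2\zeta$. For small $\eta>0$, let
$$F(s)=\eta\Big[\frac{\cos\varphi-s\sin\varphi}{s^2+\eta s+1}+\frac{s-\cos\varphi}{(s+1)^2}\Big].$$
The impulse response of the first term is $\eta e^{-\eta t/2}$ times a sinusoid whose amplitude and angular frequency tend to one. The second term has 1-norm $O(\eta)$. Hence $L\to4/\pi$ as $\eta\to0$.

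Let $\sigma$ be $2\pi$-periodic, equal to one on $[0,\pi)$ and zero on $[\pi,2\pi)$. Let $Y$ be the periodic frequency response to $d=\sigma$. The first harmonic of $\sigma$ is $(2/\pi)\sin t$, and $F(\mathrm i)=-\mathrm ie^{-\mathrm i\varphi}+O(\eta)$. For $|r|\ge3$,
$$\mathrm irF(\mathrm ir)=\eta(1-\sin\varphi)+O(\eta/|r|).$$
The higher harmonics therefore contribute to $\dot Y$ an $O(\eta)$ multiple of the bounded function $\sigma-\frac12-\frac2\pi\sin t$, plus an absolutely convergent series of size $O(\eta)$. It follows that
$$Y(t)=\tfrac2\pi\cos(t-\varphi)+O(\eta),$$
where the error also has Lipschitz constant $O(\eta)$.

Put $w=Y(0)$, and note that $Y(t+\pi)=-Y(t)$. On $[0,\pi]$, the function $\cos(t-\varphi)$ has its unique minimum at $\pi$, with negative derivative there. For small $\eta$ we thus have $Y>-w$ on $[0,\pi)$ and $Y<w$ on $[\pi,2\pi)$. Also $w\to(2/\pi)\cos\varphi>4\zeta/\pi$. Fix $\eta$ small enough that $\delta:=w-\zeta L>0$, and give every load the threshold $w$. The modified design condition then holds.

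Take $\hat T_j=7$, $\lambda_j\bar d_j=6$, $\underline T_j=2$, $\overline T_j=6$, $\xi_j=1$ and any $k_j\in[1/40,1/20]$. Then $\alpha_j=1/2$ and $\nu_j=\pi k_j/\ln5$. The periodic solution of (4) with $\sigma_j=\sigma$ has mean $4$ and speed at most $6k_j$. It therefore stays within $6\pi k_j<1$ of $4$. These temperatures, together with $\sigma_j=\sigma$ and $\omega=Y$, satisfy (6). ∎

*Proof of Proposition 2:* We construct a fast group of loads that produces recurring frequency pulses, and a slow group that these pulses keep synchronized.

*Part 1: The fast group.* The first two Fourier coefficients of $S_{3/4}$ are $s_1=1/(\sqrt2\pi)$ and $s_2=-1/(2\pi)$. Let
$$F(s)=\frac1{2s_1}\,\frac{\eta s}{s^2+\eta s+1}+\frac1{8|s_2|}\,\frac{\eta s}{s^2+\eta s+4}.$$
By (5), as $\eta\to0$ the response of a unit load with rate one and duty cycle $3/4$ converges uniformly to
$$Y(\theta)=-\cos\theta+\tfrac14\cos2\theta.$$
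This function has minimum $-3/4$ and maximum $Y(\pi)=5/4$, and $|Y'|\le3/2$. Fix $\eta$, and then an irrational $\Delta\in(0,1/100)$, so that the response is within $1/16$ of $Y$ for all rates in $[1,1+\Delta]$.

The fast group has $p$ loads with magnitude $1/p$, duty cycle $3/4$, phase zero and rates $1+j\Delta/p$, $j=1,\dots,p$. Their period ratios are irrational. Let $y^{\rm f}$ be their free response, and put
$$R=2\pi/\Delta,\qquad P=pR,\qquad I_l=[lP-R,\,lP+R].$$
For large $p$, this response has three properties.

- We have $y^{\rm f}\ge-13/16$ at all times.
- Summing a geometric series bounds $|p^{-1}\sum_je^{\mathrm i\nu_jt}|$ by $\pi/(\Delta\operatorname{dist}(t,P\mathbb Z))$. Outside the intervals $I_l$, this gives $y^{\rm f}\le\frac12+\frac14+\frac1{16}=\frac{13}{16}$.
- There is a time $t\equiv\pi\pmod{2\pi}$ with $|t-lP|\le\pi$. At that time all phases are within $\pi\Delta$ of $\pi$ modulo $2\pi$, so $y^{\rm f}(t)\ge9/8$.

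Fix an integer $\Lambda>8L$, and let $p$ be a large multiple of $\Lambda$. The slow group has $p/\Lambda$ loads of magnitude $1/p$, so $\Gamma=1+1/\Lambda$. Give the slow loads threshold $1$ and the fast loads threshold $2L+2$. With $\delta=1/2$, (7) holds even with its factor $1/2$ replaced by one. In particular, the design condition of [1] holds.

For convenience, start at time $-R$. Let $x(-R)$ be the state produced by past free motion of the fast group and a constant demand $1/(2\Lambda)$ from the slow group. Then $|\omega|\le L\Gamma/2\le L$, so the fast loads remain free. Moreover, $|\omega-y^{\rm f}|\le L/(2\Lambda)<1/16$. Hence $\omega>-1$ always, $\omega<1$ outside the intervals $I_l$, and $\omega>1$ somewhere inside each $I_l$ with $l\ge0$.

*Part 2: The slow group.* Take $\hat T_j=8$, $\lambda_j\bar d_j=20$, $\underline T_j=2$, $\overline T_j=6$ and $\xi_j=1$. The duty cycle $\alpha$ and the relation between phase and temperature do not depend on $k_j$. Switching an OFF load ON changes its phase by a map $\Phi$, whose slope in modulus is the ratio of the warming and cooling speeds:
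$$|\Phi'|=\frac{8-T}{T+12}\le\frac12.$$

Let $\theta^*$ be the OFF phase at temperature $4$. Fix $\varrho\in(0,1/2]$ so that all phases within $2\varrho$ of $\theta^*$ are OFF, with temperature in $(3,5)$. Fix $\nu^\circ\in(0,1/4)$ so small that every rate $\nu\le2\nu^\circ$ satisfies $3R\nu\le\varrho/4$ and gives a temperature change of less than one in time $2R$.

Choose $\nu^*\in[\nu^\circ,\nu^\circ+2\pi/P]$ with
$$\Phi(\theta^*)+\nu^*P\equiv\theta^*\pmod{2\pi}.$$
Choose the slow rates successively within $\varrho/(4P)$ of $\nu^*$, avoiding the countably many values that would create a rational period ratio. For large $p$ they lie in $[\nu^\circ/2,2\nu^\circ]$. Start all slow loads at phase $\theta^*$.

Suppose that a slow load of rate $\nu$ begins $I_l$ at a phase $\theta$ within $\varrho$ of $\theta^*$. By Part 1 it switches ON after some time $s\in[0,2R]$. It remains ON for the rest of $I_l$, and is then free until $I_{l+1}$. Its phase at the start of $I_{l+1}$ is $\Phi(\theta+\nu s)+\nu(P-s)$. The distance of this phase from $\theta^*$ is at most
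$$\tfrac12(\varrho+2R\nu)+2R\nu+|\nu-\nu^*|P\le\varrho.$$
By induction, every slow load begins every $I_l$ within $\varrho$ of $\theta^*$. Tracing backwards from the start of $I_{l+1}$, all slow phases between $I_l$ and $I_{l+1}$ lie within $5\varrho/4<1$ of a common phase $\nu^*t+\psi_l$.

*Part 3: Persistent oscillation.* Let $J$ be an interval of length $\ell$ between $I_l$ and $I_{l+1}$. All loads are free on $J$. As in Lemma 2, $\omega$ equals their free response up to an exponentially decaying term.

Average $\omega(t)e^{-\mathrm i(\nu^*t+\psi_l)}$ over $J$. The decaying term contributes $O(1/\ell)$, uniformly for large $p$. So do all harmonics other than the $r=1$ terms of the slow group, since their frequencies stay away from $\nu^*$. The remaining terms contribute an amount of modulus at least
$$\frac{\sin\pi\alpha}{\pi\Lambda}\big(|F(\mathrm i\nu^\circ)|\cos1-o(1)\big)\qquad(p\to\infty).$$
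This is bounded away from zero, because $\operatorname{Re}F(\mathrm i\nu^\circ)>0$.

There are therefore fixed $\varepsilon,\ell>0$ such that $\max_J|\omega|>\varepsilon$ for every such $J$ and all large $p$. When $p$ is large, every interval of length $\hat\tau=2\ell+2R+1$ in $[-R,\infty)$ contains such a $J$. Shifting the initial time to zero completes the proof. ∎
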